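# LOWER BOUNDS FOR STOCHASTIC PDMM: RARE LOSSES AND DENSE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed optimisation algorithms have to cope with unreliable links. The primal-dual method of multipliers (PDMM) is known to converge under random transmission losses, and one may expect rare losses to cost little speed. In this paper we show that this is false in mean square. We consider consensus problems with smooth, strongly convex costs, on any connected graph other than a tree or a graph with a single, odd cycle. If links fail independently with probability $q$, in both directions at once, the mean-square convergence factor of unaveraged PDMM is at least $1-4q(1-q)/\gamma$, whatever the costs and penalties. Here $\gamma$ is a graph density that is at least the number of edges per node. For independent packet losses the bound is $1-2q(1-q)(1+1/\gamma)$. For quadratic costs, the factor is discontinuous at $q=0$, and suitable edge penalties come arbitrarily close to the first-order constants of both bounds. For averaging on the complete bipartite graph $K_{d,d}$, tuned PDMM is exact after two lossless exchanges. With link failures and $0<q\le1/2$ its best time constant is $\Theta(d/q)$, while that of ADMM stays bounded.

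***Index Terms***— distributed optimisation, PDMM, transmission loss, convergence rate, lower bounds

## 1. INTRODUCTION

Networks of devices can process data without a central computer, provided that their algorithms tolerate missing messages. A designer then needs to know whether an algorithm still converges, and also how much of its speed survives.

PDMM was introduced in [1]. In [2] it was shown that ADMM is its $1/2$-averaged version, and that synchronous PDMM converges geometrically for smooth, strongly convex costs. Jordan, Sherson and Heusdens [3] proved almost sure convergence under random updates that are i.i.d. in time, with arbitrary dependence between links. In their simulations, with one active node per iteration, PDMM slowed down in proportion to the loss rate and was faster than ADMM. The conditions on the costs were weakened in [4], and local linear convergence in mean of the averaged algorithm was proved in [5]. All of these results bound the error from above.

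In this paper we bound the primal error of stochastic PDMM from below, with a decay factor that depends on neither the costs nor the penalties (Theorem 3.1). We know of no earlier bound of this kind. It shows that the behaviour observed in [3] does not extend to the whole framework of that paper. It also shows that the $O(1/k)$ estimate implicit in [3] cannot be improved if only the update probabilities are known (Corollary 3.1). For quadratic costs we find the exact first-order rate under rare losses (Theorem 3.2), and give an almost sure bound for symmetric updates (Theorem 3.3).

The cause is an oscillation of the auxiliary variables that the primal variables do not see when every message arrives. Each loss exposes part of it, and rare losses remove it slowly. The oscillation itself is known. It lies in the subspace used for privacy in [6]. Its mean under random updates was computed in [7], in order to bound the variance of the auxiliary variables. A similar mode of synchronous over-relaxed ADMM was linked to even cycles in [8]. To treat arbitrary graphs, we measure the oscillation using the scaling of Barthe [9] and Forster [10].

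## 2. BACKGROUND

This section fixes the problem and writes the algorithm of [3] in convenient variables.

### 2.1. Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n$ nodes and $m\ge2$ edges. Node $i$ has neighbourhood $\mathcal N_i$ and degree $d_i$. We consider

$$\min_{\mathbf x\in\mathbb R^n}\ \sum_{i\in\mathcal V}f_i(x_i)\quad\text{s.t.}\quad x_i=x_j\quad\forall(i,j)\in\mathcal E. \tag{1}$$

Each $f_i$ is $\beta$-strongly convex with an $L$-Lipschitz derivative, and $\mathbf x^*$ denotes the solution. We call the costs *quadratic* if $f_i(x)=\frac{\beta_i}{2}(x-w_i)^2$ with $\beta_i>0$. We write $\|\mathbf a\|_{\mathbf Q}^2=\mathbf a^T\mathbf Q\mathbf a$.

### 2.2. Stochastic PDMM

In [3], node $i$ holds a variable $z_{i|j}$ for each neighbour, the constraint coefficients are $A_{i|j}=\pm1$, and the penalty is $\rho$. Substituting $v_{i|j}=-A_{i|j}z_{i|j}/\rho$ turns the PDMM operator into

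$$x_i(\mathbf v)=\arg\min_x\Big(f_i(x)+\tfrac12\sum_{j\in\mathcal N_i}\rho_{ij}(x-v_{i|j})^2\Big),\qquad(\mathbf T\mathbf v)_{j|i}=2x_i(\mathbf v)-v_{i|j}, \tag{2}$$

with $\rho_{ij}=\rho$. We allow arbitrary edge penalties $\rho_{ij}=\rho_{ji}>0$, and put $\rho_i=\sum_j\rho_{ij}$. A fixed point is given by $v^*_{i|j}=x_i^*+\varphi_{ij}/\rho_{ij}$, where $\varphi_{ij}=-\varphi_{ji}$ is any flow with $\sum_j\varphi_{ij}=f_i'(x_i^*)$.

Let $\mathbf U^{(1)},\mathbf U^{(2)},\dots$ be i.i.d. diagonal matrices with entries $U_{i|j}\in\{0,1\}$ and mean $\bar{\mathbf U}$. From a deterministic $\mathbf v^{(0)}$, stochastic $\theta$-averaged PDMM computes

$$\mathbf v^{(k+1)}=\mathbf v^{(k)}+\theta\,\mathbf U^{(k+1)}\mathbf r^{(k)},\qquad\mathbf r^{(k)}=\mathbf T\mathbf v^{(k)}-\mathbf v^{(k)}, \tag{3}$$

where $\theta\in(0,1]$. Standard PDMM is $\theta=1$ and ADMM is $\theta=1/2$. We write $\mathbf x^{(k)}=\mathbf x(\mathbf v^{(k)})$, which has index $k+1$ in [3], and $\mathbb E_k$ for the expectation given $\mathbf U^{(1)},\dots,\mathbf U^{(k)}$.

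For $\theta=1$, a common penalty $\rho$ and $\bar{\mathbf U}\succ0$, the proof of [3, Thm. 3.1] gives

$$\sum_{k\ge0}\mathbb E\|\mathbf x^{(k)}-\mathbf x^*\|^2\le\frac{1}{4\rho\beta}\|\mathbf z^{(0)}-\mathbf z^*\|^2_{\bar{\mathbf U}^{-1}}. \tag{4}$$

We measure speed by the *mean-square convergence factor*

$$R=\sup_{\mathbf v^{(0)}}\ \limsup_{k\to\infty}\big(\mathbb E\|\mathbf x^{(k)}-\mathbf x^*\|^2\big)^{1/k},$$

and call $1/(1-R)$ the *time constant*.

## 3. LOWER BOUNDS

We first construct a quadratic form that measures the oscillation. We then show that it decays slowly and that it forces a primal error, which gives Theorem 3.1. The remaining subsections treat specific update schemes, tightness and individual trajectories.

### 3.1. Definitions

Let $\mathbf B\in\{0,1\}^{n\times m}$ be the *unsigned* incidence matrix, so that $(\mathbf B^T\mathbf x)_e=x_i+x_j$ for $e=(i,j)$. Let $\mathbf B_F$ consist of the columns in $F\subseteq\mathcal E$.

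**Definition 3.1.** *The density of $\mathcal G$ is*

$$\gamma=\max_{\emptyset\ne F\subseteq\mathcal E}\frac{|F|}{\operatorname{rank}\mathbf B_F}.$$

Clearly $\gamma\ge m/n$. The rank of $\mathbf B$ is $n-1$ if $\mathcal G$ is bipartite and $n$ otherwise. Hence $\gamma=1$ exactly when $\mathcal G$ is a tree or has a single cycle, of odd length. All other graphs have $\gamma>1$.

For a diagonal $\mathbf D\succeq0$, let $\boldsymbol\Pi_{\mathbf D}$ be the orthogonal projector onto $\ker(\mathbf B\mathbf D^{1/2})$.

**Lemma 3.1.** *(i) There is a nonzero diagonal matrix $0\preceq\mathbf D\preceq\mathbf I$ such that $(\boldsymbol\Pi_{\mathbf D})_{ee}=1-1/\gamma$ whenever $D_{ee}>0$.*

*(ii) For every $\epsilon>0$ there is a diagonal $\mathbf D'\succ0$ such that $(\boldsymbol\Pi_{\mathbf D'})_{ee}\le1-1/\gamma+\epsilon$ for all $e$.*

*Proof.* See Appendix A. □

Fix $\mathbf D$ as in (i) and let $\mathbf W=\mathbf D^{1/2}\boldsymbol\Pi_{\mathbf D}\mathbf D^{1/2}$. Then

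$$\mathbf W\mathbf B^T=0,\qquad0\preceq\mathbf W\preceq\mathbf D\preceq\mathbf I,\qquad W_{ee}=(1-1/\gamma)D_{ee}. \tag{5}$$

In particular, $\mathbf W\ne0$ if $\gamma>1$. For $e=(i,j)$ define

$$a_e=\tfrac12(v_{i|j}+v_{j|i}),\qquad g_e=\tfrac12(r_{i|j}+r_{j|i}).$$

By (2), $\mathbf g=\mathbf B^T\mathbf x-2\mathbf a$. Multiplying by $\mathbf W$ removes the costs and the penalties:

$$\mathbf W\mathbf g=-2\mathbf W\mathbf a. \tag{6}$$

The main bound uses only the first two moments of the updates.

**Assumption 3.1.** *We have $\bar{\mathbf U}=p\mathbf I$ with $p=1-q\in(0,1)$. There are constants $\nu>0$ and $\nu'\ge0$ such that*

$$\mathbb P\{U_{i|j}=1,\ U_{j|i}=0\}=\nu',\qquad\mathbb P\{U_{i|j}=1,\ U_{i'|j'}=0\}=\nu$$

*whenever $\{i,j\}$ and $\{i',j'\}$ are different edges.*

Splitting the first event according to the value of $U_{i'|j'}$ shows that $\nu'\le2\nu$.

For any update law, let $\sigma$ be the smallest eigenvalue among the covariance matrices of the vectors $(U_{i|j})_{j\in\mathcal N_i}$, $i\in\mathcal V$. Under Assumption 3.1 these matrices equal $\nu\mathbf I+(pq-\nu)\mathbf 1\mathbf 1^T$, so $\sigma\ge\nu$ if $\nu\le pq$. In general, taking one direction of every edge gives an $m\times m$ covariance matrix of the same form. This forces $pq-\nu\ge-\nu/m$, so $\sigma\ge\nu(1-d_{\max}/m)$. Hence $\sigma>0$ if $\gamma>1$, since $\mathcal G$ is then not a star.

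### 3.2. Mean-Square Lower Bound

Define

$$\lambda=1-4p\theta(1-\theta)-\theta^2\Big(2\nu'+\frac{4\nu-2\nu'}{\gamma}\Big),\qquad b=\theta^2\Big(\nu-\frac{\nu'}2\Big)\Big(1-\frac1\gamma\Big)\ge0. \tag{7}$$

**Lemma 3.2.** *Under Assumption 3.1,*

$$\mathbb E_k\|\mathbf a^{(k+1)}\|_{\mathbf W}^2\ge\lambda\|\mathbf a^{(k)}\|_{\mathbf W}^2+b\|\mathbf g^{(k)}\|^2_{\mathbf D-\mathbf W}.$$

*Proof.* We omit the index $k$. By (3), $\mathbf a^{(k+1)}=\mathbf a+\theta\boldsymbol\xi$, where $\xi_e=\frac12(U_{i|j}r_{i|j}+U_{j|i}r_{j|i})$. We have $\mathbb E_k\boldsymbol\xi=p\mathbf g$, and $\mathbb E_k[\xi_e\xi_{e'}]=(p-\nu)g_eg_{e'}$ for $e\ne e'$. Since $r_{i|j}r_{j|i}\le g_e^2$,

$$\mathbb E_k\xi_e^2=pg_e^2-\tfrac{\nu'}2r_{i|j}r_{j|i}\ge\big(p-\tfrac{\nu'}2\big)g_e^2 .$$

Using the diagonal of $\mathbf W$ from (5), we obtain

$$\mathbb E_k\|\mathbf a+\theta\boldsymbol\xi\|_{\mathbf W}^2\ge\|\mathbf a\|_{\mathbf W}^2+2\theta p\,\mathbf a^T\mathbf W\mathbf g+\theta^2(p-\nu)\|\mathbf g\|_{\mathbf W}^2+b\|\mathbf g\|_{\mathbf D}^2.$$

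By (6), $\mathbf a^T\mathbf W\mathbf g=-2\|\mathbf a\|^2_{\mathbf W}$ and $\|\mathbf g\|^2_{\mathbf W}=4\|\mathbf a\|^2_{\mathbf W}$. It follows that $\|\mathbf g\|_{\mathbf D}^2=4\|\mathbf a\|_{\mathbf W}^2+\|\mathbf g\|^2_{\mathbf D-\mathbf W}$. The coefficient of $\|\mathbf a\|_{\mathbf W}^2$ is therefore $1-4\theta p+4\theta^2(p-\nu)+4b=\lambda$. □

**Lemma 3.3.** *For every update law,*

$$\mathbb E_k\|\mathbf x^{(k+1)}-\mathbf x^*\|^2\ge\kappa\|\mathbf r^{(k)}\|^2,\qquad\kappa=\frac{\theta^2\sigma\min_{(i,j)}\rho_{ij}^2}{(L+\max_i\rho_i)^2}.$$

*Proof.* The function $\phi_i(x)=f_i'(x)+\rho_ix$ is $(L+\rho_i)$-Lipschitz. The optimality condition in (2) reads $\phi_i(x_i^{(k+1)})=\sum_j\rho_{ij}v_{i|j}^{(k+1)}$. The mean square distance of this sum from the constant $\phi_i(x_i^*)$ is at least its variance, so

$$(L+\rho_i)^2\,\mathbb E_k|x_i^{(k+1)}-x_i^*|^2\ge\operatorname{Var}_k\Big(\theta\sum_j\rho_{ij}r_{i|j}^{(k)}U_{i|j}^{(k+1)}\Big)\ge\theta^2\sigma\sum_j\big(\rho_{ij}r^{(k)}_{i|j}\big)^2.$$

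Summing over $i$ completes the proof. □

**Theorem 3.1.** *Let $\gamma>1$, let Assumption 3.1 hold, and suppose that $\lambda>0$. For all costs as in Section 2.1, all edge penalties and all $k\ge0$,*

$$\mathbb E\|\mathbf x^{(k+2)}-\mathbf x^*\|^2\ge8\kappa c_0\lambda^k,\qquad c_0=\lambda\|\mathbf a^{(0)}\|_{\mathbf W}^2+b\|\mathbf g^{(0)}\|_{\mathbf D-\mathbf W}^2. \tag{8}$$

*Here $\kappa>0$, and $c_0>0$ for all $\mathbf v^{(0)}$ outside a proper subspace. In particular, $R\ge\lambda$.*

*Proof.* Lemma 3.2 gives $\mathbb E\|\mathbf a^{(k+1)}\|_{\mathbf W}^2\ge c_0\lambda^k$. By (5) and (6),

$$\|\mathbf r\|^2\ge2\|\mathbf g\|^2\ge2\|\mathbf g\|_{\mathbf W}^2=8\|\mathbf a\|_{\mathbf W}^2.$$

Lemma 3.3 at time $k+1$ now gives (8). Finally, $\sigma>0$, and $c_0>0$ whenever $\mathbf W\mathbf a^{(0)}\ne0$. □

Starting without an oscillation does not avoid the bound, because the losses create one. For the usual initialisation $\mathbf v^{(0)}=0$ we have $c_0=b\|\mathbf B^T\mathbf x^{(0)}\|^2_{\mathbf D}$. For quadratic costs and $b>0$, this is positive for almost all data $\mathbf w$.

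### 3.3. Transmission Losses and Gossip

Let $\theta=1$ and $\gamma>1$, so that $m\ge4$. The following schemes belong to the framework of [3] and satisfy Assumption 3.1 with $\lambda,b>0$.

| Scheme | $\nu$ | $\nu'$ | Lower bound $\lambda$ on $R$ |
|---|---|---|---|
| *Packet losses:* each message is lost independently with probability $q$ | $pq$ | $pq$ | $1-2pq(1+1/\gamma)$ |
| *Link failures:* each edge independently loses both messages with probability $q$ | $pq$ | $0$ | $1-4pq/\gamma$ |
| *Gossip* (cf. [11]): one uniformly chosen edge exchanges both messages | $1/m$ | $0$ | $1-4/(m\gamma)$ |

In the first two schemes the bound tends to 1 as the channel becomes more reliable. In the last two it also tends to 1 as the graph becomes denser. One dense subgraph suffices to slow down the whole network.

Since [3] allows any dependence between links, we can also determine how much its assumptions can yield.

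**Corollary 3.1.** *Let $\theta=1$ and $\gamma>1$. Fix the costs, a common penalty $\rho$, a probability $p\in(0,1)$ and an initialisation with $\mathbf W\mathbf a^{(0)}\ne0$. With the supremum taken over all i.i.d. update laws with $\bar{\mathbf U}=p\mathbf I$,*

$$\sup\ \min_{2\le t\le k}\mathbb E\|\mathbf x^{(t)}-\mathbf x^*\|^2=\Theta(1/k)\qquad(k\to\infty).$$

*Proof.* The upper bound follows from (4). For the lower bound, let $k\ge\max\{8,1/(pq)\}$ and use the following law. With probability $1/(kpq)$ the links fail independently, each with probability $q$. Otherwise $\mathbf U=\mathbf I$ or $\mathbf U=0$, with probabilities $p$ and $q$.

This law has $\nu=1/k\le\sigma$, $\nu'=0$ and $\lambda\ge1-4/k$. Since $(1-4/k)^k\ge2^{-8}$, the bound (8) is at least a constant times $1/k$ for all $2\le t\le k$. □

### 3.4. Tightness for Rare Losses

From here on the costs are quadratic. Put $\mathbf u=\mathbf v-\mathbf v^*$. The primal error $\mathbf y=\mathbf x-\mathbf x^*$ and the linear part $\mathbf S$ of $\mathbf T$ are

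$$y_i(\mathbf u)=\frac{\sum_j\rho_{ij}u_{i|j}}{\beta_i+\rho_i},\qquad(\mathbf S\mathbf u)_{j|i}=2y_i(\mathbf u)-u_{i|j}.$$

Orthogonality and adjoints will refer to the norm $\|\mathbf u\|_\rho^2=\sum_i\sum_{j\in\mathcal N_i}\rho_{ij}|u_{i|j}|^2$. Expanding the square gives

$$\|\mathbf S\mathbf u\|_\rho^2=\|\mathbf u\|_\rho^2-4\sum_i\beta_i|y_i(\mathbf u)|^2. \tag{9}$$

An eigenvector whose eigenvalue has modulus 1 thus has $\mathbf y=0$. Its eigenvalue is then $\pm1$, with eigenspace

$$\mathcal H_\pm=\{\mathbf u:\ \mathbf y(\mathbf u)=0,\ u_{j|i}=\mp u_{i|j}\}.$$

Since $\mathbf S$ is nonexpansive, these are also eigenspaces of $\mathbf S^*$. Hence $\mathbb R^{2m}=\mathcal H_+\oplus\mathcal H_-\oplus\mathcal H_0$ is an orthogonal sum of invariant subspaces, and $\mathbf S$ has spectral radius less than 1 on $\mathcal H_0$.

The space $\mathcal H_+$ corresponds to the circulations $(\rho_{ij}u_{i|j})$, so it has dimension $m-n+1$. The coordinates $h_e=\sqrt{\rho_{ij}}\,u_{i|j}$ identify $\mathcal H_-$ with the range of $\boldsymbol\Pi:=\boldsymbol\Pi_{\operatorname{diag}(\rho_{ij})}$. Thus $\mathcal H_-\ne\{0\}$ exactly when $\gamma>1$.

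Let $\hat{\mathbf u}$ be the projection of $\mathbf u$ onto $\hat{\mathcal H}=\mathcal H_-\oplus\mathcal H_0$. Since $\mathbf y$ vanishes on $\mathcal H_+$ and $\mathbf S-\mathbf I$ is invertible on $\hat{\mathcal H}$, there are constants $c,C>0$ with

$$\|\mathbf x-\mathbf x^*\|\le C\|\hat{\mathbf u}\|_\rho,\qquad\|\mathbf r\|\ge c\|\hat{\mathbf u}\|_\rho. \tag{10}$$

For $\theta=1$ the update matrix $\mathbf I+\mathbf U(\mathbf S-\mathbf I)$ fixes $\mathcal H_+$ pointwise. Therefore $\hat{\mathbf u}^{(k+1)}=\mathbf M_{\mathbf U^{(k+1)}}\hat{\mathbf u}^{(k)}$, where $\mathbf M_{\mathbf U}$ is the compression of that matrix to $\hat{\mathcal H}$.

**Theorem 3.2.** *Let $\theta=1$ and let the costs be quadratic. Write $R(q)$ for the convergence factor under packet losses ($s=1$) or link failures ($s=2$). Then $R(0)<1$. If $\gamma=1$, then also $\limsup_{q\downarrow0}R(q)<1$. If $\gamma>1$, then*

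$$R(q)=1-(4-2s\Lambda)q+o(q)\qquad(q\downarrow0), \tag{11}$$

*where $\Lambda$ is the largest eigenvalue of the entrywise square $\boldsymbol\Pi\circ\boldsymbol\Pi$. The infimum of $\Lambda$ over the edge penalties is $1-1/\gamma$.*

*Proof.* We have $R(0)<1$ because $\mathbf y$ vanishes on $\mathcal H_+\oplus\mathcal H_-$.

The second moment of $\hat{\mathbf u}^{(k)}$ evolves under $\mathcal L_q(\boldsymbol\Sigma)=\mathbb E[\mathbf M_{\mathbf U}\boldsymbol\Sigma\mathbf M_{\mathbf U}^*]$. This map acts on the self-adjoint operators on $\hat{\mathcal H}$ and is polynomial in $q$. For $0<q<1$ we have $\sigma=pq>0$. By (10) and Lemma 3.3, $\mathbb E\|\mathbf x^{(k)}-\mathbf x^*\|^2$ and $\mathbb E\|\hat{\mathbf u}^{(k)}\|_\rho^2$ then have the same exponential rate. The operators $\hat{\mathbf u}\hat{\mathbf u}^*$ span the domain of $\mathcal L_q$, so $R(q)$ is its spectral radius.

If $\gamma=1$, the spectral radius of $\mathcal L_0$ is less than 1, and the claim follows by continuity. If $\gamma>1$, Appendix B gives (11).

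In both schemes Theorem 3.1 reads $R(q)\ge1-(4-2s(1-1/\gamma))pq$. Comparison with (11) gives $\Lambda\ge1-1/\gamma$. Conversely, row $e$ of the nonnegative matrix $\boldsymbol\Pi\circ\boldsymbol\Pi$ sums to $\Pi_{ee}$. Taking the penalties from Lemma 3.1(ii) therefore gives $\Lambda\le1-1/\gamma+\epsilon$. □

Thus, for these two schemes, the first-order constant in Theorem 3.1 is optimal on every graph with $\gamma>1$. With a common penalty, the coefficient in (11) depends on the graph alone.

### 3.5. Almost Sure Lower Bound

A mean-square bound could be due to rare trajectories. For quadratic costs, the next result shows that dense graphs also slow down typical ones. It does not need Assumption 3.1, so the links may have different update probabilities.

**Theorem 3.3.** *Let $\theta=1$ and let the costs be quadratic. Suppose that $U_{i|j}=U_{j|i}$ on all edges, that $\sigma>0$, and that*

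$$\chi=\sum_{i\in\mathcal V}\mathbb E\log\Big|1-\frac{2\sum_j\rho_{ij}U_{i|j}}{\beta_i+\rho_i}\Big|>-\infty.$$

*Then, for Lebesgue-almost every $\mathbf v^{(0)}$, almost surely*

$$\limsup_{k\to\infty}\frac1k\log\|\mathbf x^{(k)}-\mathbf x^*\|\ge\frac{\chi}{m+n-1}.$$

*Proof.* We use the standard determinant bound for a product of random matrices. The determinant of $\mathbf M_{\mathbf U}$ equals that of $\mathbf I+\mathbf U(\mathbf S-\mathbf I)$, which is the principal minor of $\mathbf S$ on the updated entries. This set of entries is closed under reversing edges. After a row permutation, the submatrix is therefore block diagonal with one block per node. Block $i$ is $-\mathbf I$ plus a rank-one matrix with trace $2\sum_j\rho_{ij}U_{i|j}/(\beta_i+\rho_i)$. Hence $\mathbb E\log|\det\mathbf M_{\mathbf U}|=\chi$.

Let $\boldsymbol\Phi_k=\mathbf M_{\mathbf U^{(k)}}\cdots\mathbf M_{\mathbf U^{(1)}}$. Since $\dim\hat{\mathcal H}=m+n-1$, we have $\|\boldsymbol\Phi_k\|\ge|\det\boldsymbol\Phi_k|^{1/(m+n-1)}$. By the strong law of large numbers, $k^{-1}\log|\det\boldsymbol\Phi_k|\to\chi$.

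Take $\hat{\mathbf u}^{(0)}$ to be standard Gaussian and independent of the updates. Its component along a leading right singular vector of $\boldsymbol\Phi_k$ has modulus below $k^{-2}$ with probability at most $k^{-2}$. The Borel–Cantelli lemma and Fubini's theorem give, for almost every initialisation,

$$\liminf_{k\to\infty}\frac1k\log\|\hat{\mathbf u}^{(k)}\|_\rho\ge\frac\chi{m+n-1}\quad\text{almost surely}.$$

By Lemma 3.3 and (10), at each step at least one of the finitely many possible values of $\mathbf U^{(k+1)}$ gives $\|\mathbf x^{(k+1)}-\mathbf x^*\|\ge c\sqrt\kappa\,\|\hat{\mathbf u}^{(k)}\|_\rho$. The conditional probability of this event is bounded away from zero. By the conditional Borel–Cantelli lemma it occurs infinitely often, which proves the claim. □

We give two consequences for a common penalty $\rho$.

- For gossip with $d_{\min}\ge3$, we have $\chi\ge2\log(1-2/d_{\min})\ge-4/(d_{\min}-2)$ for every $\rho$.
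- For link failures, suppose that each $(\beta_i+\rho d_i)/(2\rho)$ is at distance at least $\eta\in(0,1/2]$ from $\{1,\dots,d_i\}$. Each modulus in $\chi$ is then at least $\eta/(2d_i)$. The almost sure decay exponent is therefore at most $(n/m)\log(2d_{\max}/\eta)$.

## 4. EXAMPLE AND RESULTS

In this section we compare PDMM with ADMM on the distributed averaging problem used in [3], where $f_i(x)=\frac12(x-w_i)^2$. We take the complete bipartite graph $K_{d,d}$ with $d\ge2$, on which the comparison can be proved.

**Proposition 4.1.** *For averaging on $K_{d,d}$, the following hold.*

*(a) Lossless PDMM with $\rho=1/d$ has $\mathbf x^{(k)}=\mathbf x^*$ for all $k\ge2$.*

*(b) ADMM with $\rho=1/d$ has $R\le1-p/16$ for every i.i.d. update law with $\bar{\mathbf U}=p\mathbf I$.*

*(c) For all edge penalties, PDMM has $R\ge1-8pq/d$ under link failures with $0<q<1$, and $R\ge1-8/d^3$ under gossip.*

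*(d) Under the same link failures, PDMM with $\rho=1/d$ has $R\le1-p^2q/(8d)$.*

*Proof.* Part (c) follows from Theorem 3.1, since $m=d^2$ and $\gamma\ge d^2/(2d-1)>d/2$.

Now let $\rho=1/d$. Arrange the entries of $\mathbf u$ held by the two sides of the graph in $d\times d$ matrices $\mathbf X,\mathbf Y$, with one row per node. With $\mathbf J=\mathbf I-\mathbf 1\mathbf 1^T/d$,

$$\mathbf S(\mathbf X,\mathbf Y)=(-\mathbf J\mathbf Y^T,-\mathbf J\mathbf X^T),\qquad\mathbf S^2(\mathbf X,\mathbf Y)=(\mathbf J\mathbf X\mathbf J,\mathbf J\mathbf Y\mathbf J).$$

Thus $\mathbf S^2$ is a projector, and it must vanish on $\mathcal H_0$. This proves (a).

On $\mathcal H_0$ we have $\mathbf u=-(\mathbf I+\mathbf S)\mathbf r$, and on $\mathcal H_-$ we have $\mathbf u=-\mathbf r/2$. Hence $\|\hat{\mathbf u}\|\le2\|\mathbf r\|$. Moreover, $\hat{\mathbf u}^{(k+1)}$ is an orthogonal projection of $\hat{\mathbf u}^{(k)}+\theta\mathbf U^{(k+1)}\mathbf r^{(k)}$. Expanding the squared norm of this vector and using (9) gives

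$$\mathbb E_k\|\hat{\mathbf u}^{(k+1)}\|^2\le\|\hat{\mathbf u}^{(k)}\|^2-4\theta pd\|\mathbf x^{(k)}-\mathbf x^*\|^2-p\theta(1-\theta)\|\mathbf r^{(k)}\|^2. \tag{12}$$

Setting $\theta=1/2$ proves (b).

For (d), put $\theta=1$ and $N_k=\mathbb E\|\hat{\mathbf u}^{(k)}\|^2$. Here $\kappa=pq/(4d^2)$, so (12) and Lemma 3.3 give

$$N_{k+2}\le N_k-4pd\kappa\,\mathbb E\|\mathbf r^{(k)}\|^2\le\Big(1-\frac{p^2q}{4d}\Big)N_k.$$

Taking the square root of this factor proves (d). □

For $0<q\le1/2$, the best time constant of PDMM under link failures is therefore $\Theta(d/q)$, while that of ADMM is at most 32. As an illustration, take $n=50$ and $q=0.01$, so that $\gamma\ge625/49$. Asymptotically, and for almost every initialisation, PDMM needs at least 740 iterations per tenfold reduction of the mean-square error, however its penalties are tuned. ADMM needs at most 37.

## 5. CONCLUSIONS

We derived lower bounds on the primal error of stochastic PDMM for smooth, strongly convex consensus problems. On graphs with $\gamma>1$, independent losses with probability $q$ force a mean-square time constant of order at least $1/q$ for the unaveraged algorithm. This rises to $\gamma/q$ when both directions of a link fail together. No choice of penalties removes the effect, and for quadratic costs the first-order constants are optimal. In the example, averaging does remove it.

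The almost sure bound is limited to quadratic costs and symmetric updates, and the discontinuity at $q=0$ is proved in mean square only. The single-node activation simulated in [3] does not satisfy Assumption 3.1, so those simulations are consistent with our results.

## Appendix A: Proof of Lemma 3.1

The argument is a form of the scaling in [9, 10]. For a nonempty $F\subseteq\mathcal E$, let the rows of $\tilde{\mathbf B}$ be a basis of the row space of $\mathbf B_F$. For $\mathbf t\in\mathbb R^F$ define

$$\psi_F(\mathbf t)=\log\det\big(\tilde{\mathbf B}\operatorname{diag}(\exp t_e)\tilde{\mathbf B}^T\big)-\frac1\gamma\sum_{e\in F}t_e.$$

Let $\mathbf D$ have diagonal entries $\exp t_e$ on $F$ and zero elsewhere. Differentiation gives

$$\partial\psi_F/\partial t_e=1-(\boldsymbol\Pi_{\mathbf D})_{ee}-1/\gamma. \tag{13}$$

By the Cauchy–Binet formula, the log-determinant is at least $\sum_{e\in I}t_e-C$ for every column basis $I$, with $C$ independent of $\mathbf t$. Order $F$ so that $t_1\ge\dots\ge t_N$, put $t_{N+1}=0$, and let $F_j$ consist of the first $j$ edges. The basis chosen greedily in this order has $|I\cap F_j|=\operatorname{rank}\mathbf B_{F_j}$. Summation by parts yields

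$$\psi_F(\mathbf t)\ge\sum_{j=1}^N(t_j-t_{j+1})\big[\operatorname{rank}\mathbf B_{F_j}-j/\gamma\big]-C.$$

Every bracket is nonnegative by Definition 3.1.

For (i), let $F$ be an inclusion-minimal set attaining $\gamma$. The bracket is zero for $j=N$, and at least some fixed $c>0$ for $j<N$. Hence $\psi_F(\mathbf t)\ge c(\max_et_e-\min_et_e)-C$. Also, $\psi_F$ is unchanged when a constant is added to all $t_e$. It therefore attains its minimum, where (13) vanishes. Rescaling $\mathbf D$ gives $\mathbf D\preceq\mathbf I$ without changing $\boldsymbol\Pi_{\mathbf D}$.

For (ii), the function $\psi_{\mathcal E}(\mathbf t)+\epsilon\sum_et_e$ is coercive on $\{\mathbf t\ge0\}$. At a minimiser on this set all its partial derivatives are nonnegative, and (13) gives the claim. □

## Appendix B: Derivation of (11)

We use the following result [12, Ch. II, Thm. 5.4]. Let a matrix family $\mathcal L_q$ be differentiable at $q=0$, and let 1 be a semisimple eigenvalue of $\mathcal L_0$ with eigenprojection $\mathcal P$. Then the eigenvalues of $\mathcal L_q$ near 1 are $1+q\mu+o(q)$, where $\mu$ runs over the eigenvalues of $\mathcal P\mathcal L_0'\mathcal P$ on the range of $\mathcal P$.

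In our case $\mathcal L_0(\boldsymbol\Sigma)=\mathbf S\boldsymbol\Sigma\mathbf S^*$. It is the identity on the $\mathcal H_-\times\mathcal H_-$ block of $\boldsymbol\Sigma$, and has spectral radius less than 1 on the other blocks. Thus 1 is semisimple and $\mathcal P$ extracts that block. In the coordinates $\mathbf h$, the range of $\mathcal P$ consists of the symmetric matrices with $\boldsymbol\Sigma=\boldsymbol\Pi\boldsymbol\Sigma\boldsymbol\Pi$.

Only iterations with at most one failure contribute to $\mathcal L_0'$. Each edge $e$ has $2/s$ possible failures, each of which drops $s$ messages. For $\mathbf u\in\mathcal H_-$, the updated entries change sign and the dropped ones stay the same. Projecting onto $\mathcal H_-$ amounts to averaging the two directions of each edge and applying $\boldsymbol\Pi$. A failure on $e$ therefore acts as

$$\mathbf h\mapsto-(\mathbf I-s\boldsymbol\Pi\mathbf E_e)\mathbf h,$$

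where $\mathbf E_e$ projects onto coordinate $e$. Since $\sum_e\mathbf E_e=\mathbf I$,

$$\mathcal P\mathcal L_0'\mathcal P(\boldsymbol\Sigma)=\frac2s\sum_e\big[(\mathbf I-s\boldsymbol\Pi\mathbf E_e)\boldsymbol\Sigma(\mathbf I-s\mathbf E_e\boldsymbol\Pi)-\boldsymbol\Sigma\big]=-4\boldsymbol\Sigma+2s\,\mathcal J^*\mathcal J\boldsymbol\Sigma.$$

Here $\mathcal J\boldsymbol\Sigma$ is the vector of diagonal entries of $\boldsymbol\Sigma$, and $\mathcal J^*\mathbf t=\boldsymbol\Pi\operatorname{diag}(\mathbf t)\boldsymbol\Pi$ is the adjoint map. Because $\mathcal J\mathcal J^*=\boldsymbol\Pi\circ\boldsymbol\Pi$, the eigenvalues $\mu$ are real and the largest is $-4+2s\Lambda$. The other eigenvalues of $\mathcal L_q$ stay inside the unit circle and away from it for small $q$. This proves (11). □
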